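# On the Price of Learning to Cooperate with Time-Bounded Partners in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Loftin and Oliehoek showed that no algorithm learns to cooperate with every *open-ended* partner, meaning one that eventually forgives any finite sequence of mistakes. We ask what it is worth to know that such a partner runs in bounded time. With $K$ experts, and polynomial-time partners that are deterministic or whose noise averages out, we show that the minimax adaptive regret in the worst game is exactly $(1-1/K)^K$, which increases to $1/\mathrm e$. A polynomial-time learner comes arbitrarily close to this value, with no assumption on how quickly the partner forgives. More computation does not help, and neither does an oracle for the halting problem. In fact, every oracle yields one of two values. The regret is zero if the oracle computes a function dominating all limit-computable functions, and it is $(1-1/K)^K$ otherwise.

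## 1. Introduction

An agent that experiments with ways of cooperating may change its partner's behavior for a long time. Guarantees for learning with adaptive partners therefore usually limit how long these effects last. Loftin and Oliehoek (2022) studied what happens when the effects are only required to wear off eventually. They called such partners open-ended, and proved that they can force a regret of almost $1/2$ on any learner, with payoffs in $[0,1]$. Their construction allows the partner unlimited computation. In this work we ask how much a learner can guarantee if she knows that her partner is open-ended and *computationally bounded*.

We call the learner Alice and her partner Bob. A bound on Bob's running time says nothing about his patience. Even a polynomial-time Bob can resume punishing an old mistake after a delay that no computable function bounds. Alice therefore has no horizon over which to evaluate her options, and she can never be sure that a punishment was the last one.

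We show that she can nevertheless *satisfice*. Given a target payoff, she can with high probability settle on an expert that meets the target, provided some expert exceeds it. By choosing the target at random she holds her regret to essentially $(1-1/K)^K<1/\mathrm e$, in every game and for any $K$ experts. She needs only polynomial time per stage, even when the bound on Bob's time is far larger.

We then show that this constant is optimal, and we determine exactly how much computational power is needed to improve on it. The halting problem is not enough. Any oracle that permits some improvement permits zero regret, against all computable open-ended partners at once. One consequence is a negative answer to the question, left open by Loftin and Oliehoek, of whether a computable learner can have no regret against all such partners.

Section 4 introduces the classes of partners we consider and states the results. Sections 5.1 and 5.2 give the learner, Sections 5.3 and 5.4 prove the matching lower bound, and Section 5.5 treats the oracles that eliminate regret. Section 6 discusses the form and limits of these guarantees.

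## 2. Preliminaries

We use the model of Loftin and Oliehoek (2022). Alice and Bob have finite action sets $A$ and $B$. In stage $n$ they simultaneously choose $a_n$ and $b_n$, and Alice receives a rational payoff $G(a_n,b_n)\in[0,1]$. A strategy maps every finite history $h$, including those of probability zero, to a distribution over actions. Given a starting history $h$ and strategies $\pi$ and $\phi$ for Alice and Bob, write

$$Y_s=\frac1s\sum_{n=|h|+1}^{|h|+s}G(a_n,b_n),\qquad m_\phi(\pi,h,s)=\mathbb E_{\pi,\phi}[Y_s\mid h],\qquad V(\pi,\phi\mid h)=\liminf_{s\to\infty}m_\phi(\pi,h,s).$$

We omit $h$ from $V$ when it is empty. Alice has a set $E$ of $K\ge2$ *expert* strategies, and her *adaptive regret* is

$$\mathcal R(\pi,\phi)=\max_{e\in E}V(e,\phi)-V(\pi,\phi).$$

Bob's strategy is *open-ended* if each expert $e$ has a value $\mu_e$ such that $V(e,\phi\mid h)=\mu_e$ for all $h$. We then write $\mu^*=\max_e\mu_e$. Throughout,

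$$q=1-\frac1K,\qquad \rho_K=q^K.$$

A strategy is *computable* if a program approximates its action probabilities to any requested precision, given $h$. It is *polynomial-time* if these probabilities are rationals computed exactly in time polynomial in $|h|$. Experts are always assumed computable.

A *learner* is a probabilistic Turing machine with private memory that, against any partner, almost surely produces an action in every stage. It is polynomial-time if stage $n$ takes $\mathrm{poly}(n)$ steps and one call to an expert. An *$X$-learner* may also query an oracle $X\subseteq\mathbb N$. When an $X$-learner plays a computable partner, the probability of each finite history is $X$-computable, uniformly in the partner's program. This holds because these probabilities can be approximated from below, and those of a given length sum to one.

We write $\emptyset'$ for the halting problem. We use the limit lemma (Shoenfield, 1959): a function $\psi:\mathbb N\to\mathbb N$ is $\emptyset'$-computable if and only if $\psi(n)=\lim_s\psi(n,s)$ for some computable $\psi(\cdot,\cdot)$. A function $F$ *dominates* $\psi$ if $F(n)\ge\psi(n)$ for all large $n$.

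## 3. Related Work

Existing guarantees against adaptive partners restrict how long the past can matter. The strategic experts algorithm (de Farias and Megiddo, 2003) assumes a fixed evaluation horizon, and Poland and Hutter (2005) allow a slowly growing one. Bounds on policy regret assume bounded memory (Arora, Dekel and Tewari, 2012) or, more recently, exponentially decaying memory (Liu et al., 2026). Ryabko and Hutter (2008) learn any countable class of environments in which, among other conditions, recovering from $n$ mistakes costs $o(n)$. Without a recovery rate, they control only the limit superior of the average payoff. We assume no recovery rate and control the limit inferior.

Other work studies computational limits. Freund et al. (1995) give efficient algorithms against particular classes of bounded opponents. Lattimore and Hutter (2011) show that no deterministic computable agent is asymptotically optimal in all computable environments, by letting the environment simulate the agent. Our lower bound covers randomized learners and learners with oracles, which the partner cannot simulate. In Section 5.5 we borrow their device of starting long bursts of exploration with probability $1/k$.

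Our proofs draw on two further sources. The first is the "fireworks" method, in which a randomized algorithm accepts a small risk of waiting forever (Kautz, 1991; Rumyantsev and Shen, 2013; Bienvenu and Patey, 2014). That method waits for an event that can be observed. Alice must instead wait for Bob's *last* punishment, which she cannot recognize, so we combine it with cancellation in the style of finite-injury priority arguments (see Soare, 1987).

The second is optimal stopping. Hill and Kertz (1983) showed that $\rho_K$ is the largest additive advantage of a prophet over a gambler facing $K$ arbitrarily dependent rewards in $[0,1]$. The geometric values and weights in Section 5.4 follow their extremal example. Our random target, with density proportional to $1/\theta$, adapts the minimax-regret price of Bergemann and Schlag (2008). The idea of satisficing is due to Simon (1955).

## 4. Time-Bounded Partners

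We use a bound on Bob's running time only through the following property.

**Definition 4.1.** A class $\Phi=\{\phi_1,\phi_2,\dots\}$ of strategies is *effective* if one program approximates $\phi_j(h)$ to any requested precision, given $j$ and $h$.

The polynomial-time strategies form an effective class. To list them, run each machine under each polynomial clock, and play a default action whenever it fails to return a distribution. The same holds for any computable time bound, and for the primitive recursive strategies. Members of $\Phi$ need not be open-ended, and Alice is not told which of them are.

**Example 1.** Let $G_K$ be the coordination game in which Bob may also *refuse*, by playing $0$. That is, $A=\{1,\dots,K\}$, $B=\{0,\dots,K\}$, and the payoff is $1$ if $a=b$ and $0$ otherwise. The experts are the $K$ fixed actions. Let *block* $1$ be stage $1$, and for $k\ge2$ let block $k$ consist of the stages in $((k-1)!,k!]$.

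Suppose Bob copies Alice's previous action, with one exception. He refuses during block $k$ if some Turing machine, with index smaller than the stage of Alice's last change of action, halts after exactly $k$ steps. This strategy is deterministic and polynomial-time. It is open-ended with every $\mu_e=1$, since only finitely many machines matter once Alice stops changing. Yet the time of his last refusal has no computable bound in terms of the time of her last change.

### 4.1. Steady Strategies

Bob is *flexible* (de Farias and Megiddo, 2003) if there are constants $\mu_e$, $c$ and $r>1/4$ with $\mathbb E_{e,\phi}[\,|Y_s-\mu_e|\mid h]\le cs^{-r}$ for all $e,h,s$. This restricts both the noise in $Y_s$ and the speed at which its mean approaches $\mu_e$. We keep only the restriction on noise.

**Definition 4.2.** A strategy $\phi$ is *steady* if there is an integer $c\ge1$ such that, for all $e\in E$, $h$ and $s$,

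$$\mathbb E_{e,\phi}\big[\,|Y_s-m_\phi(e,h,s)|\;\big|\;h\big]\le c\,s^{-1/c}.$$

Alice does not know $c$.

**Proposition 4.3.** *A strategy $\phi$ is steady in each of the following cases:*

1. *$\phi$ and the experts are deterministic;*
2. *$\phi$ is flexible;*
3. *the experts are fixed actions, and $\phi(h)$ depends only on Alice's actions in $h$.*

*Proof.* In the first case $Y_s$ equals its mean. In the second, $\mathbb E|Y_s-\mathbb EY_s|\le2\,\mathbb E|Y_s-\mu_e|$. In the third, the stage payoffs are independent given $h$, so $Y_s$ has variance at most $1/s$. $\square$

The third case includes fictitious play and multiplicative weights. It also includes the partners in the impossibility proof of Loftin and Oliehoek, once each waiting time is increased to its maximum over histories of the same length. Steadiness alone therefore does not avoid their lower bound.

### 4.2. Minimax Regret

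Steadiness together with a time bound does avoid it.

**Theorem 4.4.** *For any game, any $K$ experts, any effective class $\Phi$ and any $\varepsilon>0$, there is a polynomial-time learner $\pi$ such that*

$$\mathcal R(\pi,\phi)\le\rho_K+\varepsilon$$

*for every steady, open-ended $\phi\in\Phi$.*

To say which learners can do better, we need one more definition.

**Definition 4.5.** An oracle $X$ is *dominant* if it computes a function that dominates every $\emptyset'$-computable function.

The halting problem is not dominant, since no $F$ dominates $F+1$. Its jump $\emptyset''$ is dominant. By the relativized form of Martin's theorem (1966), $X$ is dominant exactly when $X\ge_T\emptyset'$ and $X'\ge_T\emptyset'''$. Our proofs use only the definition.

**Theorem 4.6.** *Suppose $X$ is not dominant. For any $X$-learner $\pi$ in $G_K$ and any $\varepsilon>0$, there is a deterministic, polynomial-time, open-ended $\phi$ such that*

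$$\mathcal R(\pi,\phi)\ge\rho_K-\varepsilon.$$

**Theorem 4.7.** *Suppose $X$ is dominant. For any game and any $K$ experts, there is an $X$-learner $\pi$ such that $\mathcal R(\pi,\phi)\le0$ for every computable, open-ended $\phi$, whether steady or not.*

Together these theorems determine the minimax regret for every oracle.

**Corollary 4.8.** *In $G_K$, let $\Phi$ be any effective class containing the deterministic polynomial-time strategies, and let $\phi$ range over its steady, open-ended members. Then*

$$\inf_{X\text{-learners }\pi}\ \sup_\phi\ \mathcal R(\pi,\phi)=\begin{cases}0&\text{if $X$ is dominant,}\\ (1-1/K)^K&\text{otherwise.}\end{cases}$$

*Moreover, some $X$-learner has no regret against all computable open-ended partners in $G_K$ if and only if $X$ is dominant.*

Steadiness cannot be dropped from Theorem 4.4, as we prove in Appendix C.

**Proposition 4.9.** *For any learner in $G_K$ without an oracle, and any $\varepsilon>0$, some randomized, polynomial-time, open-ended partner forces regret at least $1/2-\varepsilon$.*

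## 5. Regret Bounds

### 5.1. Satisficing Algorithms

The learners in this section select an expert in each stage and follow its recommendation. We say that Alice *settles on* $e$ if she selects $e$ in all but finitely many stages. The next two lemmas are proved in Appendices A and B.

**Lemma 5.1.** *If $\phi$ is open-ended and $\pi$ settles on each $e$ with probability $x_e$, then $V(\pi,\phi)\ge\sum_ex_e\mu_e$.*

For an integer $c\ge1$, define the checkpoints $s_k=(4ck^3)^c$. If $z_s$ are the running averages of a sequence in $[0,1]$, then $|z_s-z_{s_k}|\le1-s_k/s_{k+1}$ for $s_k\le s\le s_{k+1}$. Since $s_k/s_{k+1}\to1$,

$$\liminf_s z_s=\liminf_k z_{s_k}.\tag{1}$$

**Lemma 5.2.** *Let $\phi$ be open-ended and steady with constant $c$, and let Alice follow $e$ from history $h$ onward. Then:*

*(a) with probability at least $1/2$, $|Y_{s_k}-m_\phi(e,h,s_k)|\le1/k$ for all $k\ge1$;*

*(b) almost surely, $\liminf_sY_s=\mu_e$.*

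We now define a learner $\sigma_\theta$ with a rational target $\theta$ and an error parameter $\delta$, a negative power of two. Write $m_j=m_{\phi_j}$. These are uniformly computable reals, so any true strict inequality between one of them and a rational can be verified by a finite computation. The learner uses three kinds of objects.

**Claims.** A *claim* is a triple $\alpha=(j,c,e)$. It asserts that Bob plays $\phi_j$, that he is steady with constant $c$, and that $\mu_e>\theta$. Number the claims, and let $p_\alpha=\delta2^{-\ell}$ for the $\ell$th claim. Claims take turns in the order $1;\,1,2;\,1,2,3;\dots$

**Marks.** On its turn, a claim places a *mark* at the current history $h$. The mark runs a deterministic program that lists, without repetition, the set

$$\{s: m_j(e,h,s)<\theta\}.$$

Each output is an *alarm*. Alarms concern what $\phi_j$ would do if Alice followed $e$ from $h$, and do not depend on what she actually does. A mark is *live* until it is cancelled.

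**Trials.** A *trial* may start when a mark is placed. During the trial Alice follows $e$ and runs a test. The test searches, by dovetailing over the checkpoints for $c$ as they are reached, for a $k$ with

$$|Y_{s_k}-m_j(e,h,s_k)|>1/k.$$

The test *fails* when it finds one.

In each stage, $\sigma_\theta$ does the following.

1. Advance the program of every live mark by one step. If a live mark sounds an alarm, cancel all *younger* marks of the same claim.
2. If a trial is in progress, advance its test by one step. End the trial if the test has failed or its mark has been cancelled.
3. If no trial is in progress, let the next claim $\alpha$ place a mark. With probability $p_\alpha$, start a trial at this mark.
4. Follow the expert of the current trial, or a default expert if there is no trial.

Stage $n$ advances at most $n+1$ computations by one step each, so the learner is polynomial-time. Note that a mark is never cancelled by its own alarms. This lets Alice sit through any finite amount of predicted punishment, while the older marks limit her risk of sitting through an infinite amount.

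**Lemma 5.3.** *Let $\phi\in\Phi$ be steady and open-ended, with $\mu^*>\theta$. With probability at least $1-\delta$, the learner $\sigma_\theta$ settles on an expert $e$ with $\mu_e\ge\theta$.*

*Proof.* Call a mark *quiet* if its program lists a finite set, and *loud* otherwise. Call it *permanent* if it is never cancelled.

Both properties are determined when the mark is placed, before the coin in step 3 is tossed, although Alice cannot compute them. For quietness this is immediate. Permanence depends only on the future alarms and cancellations of older marks of the same claim. These evolve deterministically under step 1, whatever else happens in the game.

*Endless trials at loud marks are unlikely.* A permanent loud mark sounds infinitely many alarms, so it cancels every younger mark of its claim. On every path of play, each claim therefore has at most one permanent loud mark. Let $I_n$ be the event that $\alpha$ places such a mark in stage $n$. This event is determined before that stage's coin toss. The probability that $\alpha$ ever starts a trial at such a mark is thus

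$$\sum_np_\alpha\Pr\{I_n\}\le p_\alpha.$$

An endless trial requires a permanent mark. Summing over claims, an endless trial at a loud mark has probability at most $\delta$.

*Endless trials at quiet marks meet the target.* Suppose a trial for $(j,c,e)$ starts at a quiet mark at $h$ and never ends. Then $m_j(e,h,s)\ge\theta$ for all large $s$, and the test never fails. By (1), $\liminf_sY_s\ge\theta$. If $\mu_e<\theta$, this has probability zero, by Lemma 5.2(b) applied to the true partner. There are countably many claims and histories. So, almost surely, any such trial has $\mu_e\ge\theta$.

*Almost surely, some trial is endless.* Fix a true claim $\alpha=(j,c,e)$. Since $\phi_j=\phi$ is open-ended and $\mu_e>\theta$, all marks of $\alpha$ are quiet. Whenever $\alpha$ places a permanent mark, an endless trial starts there with conditional probability at least $p_\alpha/2$, by Lemma 5.2(a). No marks are placed after that happens. So $\alpha$ places more than $r$ permanent marks with probability at most $(1-p_\alpha/2)^r$, and almost surely it places only finitely many.

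Suppose it places finitely many permanent marks and no trial is endless. Then $\alpha$ places infinitely many marks. Choose a stage after its permanent marks have all been placed and have sounded their last alarms, at whose end some non-permanent mark of $\alpha$ is live. Consider the oldest such mark. Every older live mark of $\alpha$ is permanent and will sound no further alarm. So this mark is never cancelled, a contradiction. $\square$

### 5.2. Proof of Theorem 4.4

Fix a steady, open-ended $\phi\in\Phi$. Let $u(\theta)=\min\{\mu_e:\mu_e\ge\theta\}$ for $\theta<\mu^*$, and let $u(\theta)=0$ otherwise. Lemmas 5.1 and 5.3 give

$$V(\sigma_\theta,\phi)\ge u(\theta)-\delta.\tag{2}$$

Let $w=1-q+q\ln q$. Since $\ln(z/q)\le z/q-1$,

$$w-q\ln z\ge1-z\qquad\text{for all }z>0.\tag{3}$$

Taking $z=1$ shows that $w\ge0$. Also,

$$Kw+\int_{\rho_K}^1\frac q\theta\,d\theta=(1+Kq\ln q)-Kq\ln q=1.$$

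We may therefore consider the following random choice at the start of the game. For each $e$, with probability $w$, Alice follows $e$ forever. The remaining probability is spread over targets $\theta\in[\rho_K,1]$ with density $q/\theta$, and she then runs $\sigma_\theta$.

We claim that

$$w\sum_e\mu_e+\int_{\rho_K}^1u(\theta)\frac q\theta\,d\theta\ \ge\ \mu^*-\rho_K.\tag{4}$$

This is trivial if $\mu^*\le\rho_K$. Otherwise let $v_1<\dots<v_r=\mu^*$ be the distinct expert values above $v_0=\rho_K$. On $(v_{i-1},v_i)$ we have $u=v_i$. By (3), the left side of (4) is at least

$$\sum_{i=1}^rv_i\Big(w-q\ln\frac{v_{i-1}}{v_i}\Big)\ \ge\ \sum_{i=1}^r(v_i-v_{i-1})=\mu^*-\rho_K.$$

To obtain a polynomial-time learner, round $\theta$ up to a multiple of $1/D$. This can decrease $u$ only when $\mu^*-1/D<\theta<\mu^*$. That event has probability at most $4/D$, because $\rho_K\ge1/4$. The mixture is now finite, and we replace its weights by dyadic weights within total variation distance $\delta$.

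The limit inferior of a finite sum is at least the sum of the limits inferior. So (2) and (4) give

$$V(\pi,\phi)\ge\mu^*-\rho_K-4/D-2\delta.$$

Choosing $4/D+2\delta\le\varepsilon$ completes the proof. $\square$

### 5.3. Grudges

The analysis above gives Alice no credit for paths on which she explores forever. We now show that, unless her oracle is dominant, Bob can make these paths worthless.

We work in $G_K$, with the blocks of Example 1. Let $L_t$ be the last stage up to $t$ at which Alice changed her action, or $0$ if there is none. Let $L_\infty=\lim_tL_t\in\mathbb N\cup\{\infty\}$.

A *schedule* is a map $g$ from blocks to $\mathbb N\cup\{\infty\}$ that takes each finite value only finitely often. It is *finite* if $g(k)=\infty$ for all large $k$, and *polynomial-time* if $g(k)$ is computable in $\mathrm{poly}(k)$ steps. Let $g|n$ be the finite schedule obtained by replacing every value that is at least $n$ by $\infty$.

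Given a base strategy $\beta$, define the *grudging* strategy $\beta[g]$ as follows. If stage $t+1$ lies in block $k$, Bob refuses when $L_t>g(k)$, and otherwise follows $\beta$. If Alice eventually keeps one action, the grudge affects only finitely many blocks.

The strategies $\beta[g]$ and $\beta[g|n]$ agree on every history with $L_t\le n$, and $L_t$ is nondecreasing. Hence, for $t\le\infty$, they give the same probability to any event that concerns the first $t$ stages and is contained in $\{L_t\le n\}$. We call this property *locality*.

**Lemma 5.4.** *Let $X$ be non-dominant, $\pi$ an $X$-learner, $\beta$ computable and $\eta>0$. Let $d$ be a finite schedule with $d|N=d$. Then there are $N'>N$ and a polynomial-time schedule $g$ with $g|N=d$ such that, against $\beta[g]$,*

$$\Pr\{L_\infty\le N'\ \text{ or }\ L_{(k-1)!}>g(k)\}\ge1-\eta$$

*for infinitely many $k$.*

In words, with high probability Alice has either stopped changing by stage $N'$ or is refused throughout block $k$.

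*Proof.* Write $\Pr_f$ for probability against $\beta[f]$. Let $\mathcal D$ be the set of finite schedules $f$ with $f|N=d$, and let

$$x^*=\sup_{f\in\mathcal D}\Pr\nolimits_f\{L_\infty<\infty\}.$$

Choose $d'\in\mathcal D$ and $N'>N$ such that $d'|N'=d'$ and

$$\Pr\nolimits_{d'}\{L_\infty\le N'\}>x^*-\eta/2.\tag{5}$$

Fix a rational $y\in(x^*,x^*+\eta/2)$. For any $f\in\mathcal D$ and $n$, the probability $\Pr_f\{L_t\le n\}$ decreases in $t$ to a limit of at most $x^*$. Using $X$, we can therefore search for a time $t(f,n)$ with

$$\Pr\nolimits_f\{L_{t(f,n)}\le n\}<y.\tag{6}$$

Let $F(u)=u+1+\max t(f,n)$. The maximum is over $n\le u$ and the finitely many $f\in\mathcal D$ whose finite entries $f(k)$ all satisfy $k\le u$ and $f(k)\le u$. An empty maximum is $0$. The function $F$ is increasing and $X$-computable.

Call $g$ *admissible* if it is a polynomial-time schedule with $g|N'=d'$. Call block $k$ *late* for $g$ if $n=g(k)$ satisfies $N'\le n<\infty$ and $k>t(g|n,n)$. We claim that some admissible schedule has infinitely many late blocks.

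Suppose not, and let $\psi(n)=\lim_s\psi(n,s)$ be any $\emptyset'$-computable function. The set

$$W=\{(n,i): n\ge N'\text{ and }0\le i\le\psi(n,s)\text{ for some }s\}$$

is computably enumerable. Each $n\ge N'$ occurs in finitely many of its pairs, and in more than $\psi(n)$ of them. Take a machine that idles past the last finite entry of $d'$ and then lists $W$ without repetition, at most one pair per step. Set $g(k)=n$ if it lists a pair $(n,i)$ in step $k$, and set $g(k)=d'(k)$ otherwise. This schedule is admissible. Define

$$M(n)=\max\big(\{n\}\cup\{k:g(k)<n\}\big).$$

For $n\ge N'$, more than $\psi(n)$ blocks have $g(k)=n$, so $M(n+1)\ge\psi(n)$.

By supposition, there is $n_0\ge N'$ such that no block with $g(k)=n\ge n_0$ is late. Every such block has $k\le t(g|n,n)\le F(M(n))$. Hence $M(n+1)\le F(M(n))$ for $n\ge n_0$. Writing $F^n$ for the $n$-fold iterate, we obtain

$$M(n)\le F^{n-n_0}(M(n_0))\le F^n(n)\qquad\text{for }n\ge M(n_0).$$

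So $n\mapsto F^{n+1}(n+1)$ dominates $\psi$. This function is $X$-computable and does not depend on $\psi$. Thus $X$ is dominant, a contradiction, and the claim follows.

Take $g$ as in the claim, a late block $k$, and $n=g(k)$. Then $(k-1)!\ge k-1\ge t(g|n,n)$. Locality and (6) give $\Pr_g\{L_{(k-1)!}\le n\}<y$. This event contains $\{L_\infty\le N'\}$, whose probability exceeds $x^*-\eta/2$ by locality and (5). The difference of the two events therefore has probability less than $\eta$. $\square$

### 5.4. Proof of Theorem 4.6

We construct $K$ partners. Each one offers a better action than its predecessor, but only after Alice has had time to settle for an earlier offer.

Let $v_i=q^{K-i}$ for $i=1,\dots,K$. Start with $N_0=1$ and $d_0\equiv\infty$. For $r=1,\dots,K$, define a base strategy $\beta_r$ as follows. In stage $t+1$, Bob copies Alice's last action $a_t=i$ if

$$i\le r,\qquad t>N_{i-1},\qquad\text{and}\qquad\lfloor(t+1)v_i\rfloor>\lfloor tv_i\rfloor.$$

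Otherwise he refuses. Apply Lemma 5.4 to $\beta_r$, $d_{r-1}$ and $N_{r-1}$, with $\eta=\varepsilon$, to obtain $N_r$ and $g_r$. Set $d_r=g_r|N_r$ and $\phi^r=\beta_r[g_r]$.

Each $\phi^r$ is deterministic and polynomial-time. It is open-ended, with $\mu_i=v_i$ for $i\le r$ and $\mu_i=0$ for $i>r$.

Let $x_i^r$ be the probability, against $\phi^r$, that $L_\infty\le N_r$ and Alice's final action is $i$. On this event her average payoff tends to $\mu_i$. On the event $L_{(k-1)!}>g_r(k)$, her average over the first $k!$ stages is at most $1/k$. Evaluating the expected average at the ends of the blocks supplied by Lemma 5.4 gives

$$V(\pi,\phi^r)\le\sum_{i\le r}x_i^rv_i+\varepsilon.\tag{7}$$

Now let $i\le r<K$, and consider a path with $L_\infty\le N_r$ and final action $i$. The partners $\phi^r$ and $\phi^{r+1}$ agree along this path. Indeed, $g_{r+1}|N_r=g_r|N_r$, and the base strategies differ only when Alice plays $r+1$ after stage $N_r$. Hence $x_i^r\le x_i^{r+1}$.

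Writing $x_i=x_i^K$, we have $\sum_ix_i\le1$, and (7) yields

$$\mathcal R(\pi,\phi^r)\ge v_r-\sum_{i\le r}x_iv_i-\varepsilon.$$

Average these inequalities with weights $\lambda_r=(1-q)q^{r-1}$ for $r<K$ and $\lambda_K=q^{K-1}$. The weights satisfy $\sum_{r\ge i}\lambda_r=q^{i-1}$. Since $(K-1)(1-q)=q$,

$$\sum_r\lambda_r\mathcal R(\pi,\phi^r)\ \ge\ \big(q^K+q^{K-1}\big)-q^{K-1}\sum_ix_i-\varepsilon\ \ge\ \rho_K-\varepsilon.$$

So at least one of the $K$ partners forces the required regret. $\square$

### 5.5. Proof of Theorem 4.7

Let $F$ be $X$-computable and dominate every $\emptyset'$-computable function. We may assume that $F$ is increasing and that $F(n)>n$. Alice will use $F$ to outwait Bob's grudges. She must also find horizons at which an expert's expected payoff is close to its limit inferior, and for this she tries all programs.

A *probe* of program $i$ and expert $e$, started at history $h$, works as follows. Let $T=F(|h|)$, and run program $i$ on $(e,h,T)$ for $F(T)$ steps. If it outputs an integer $s\in[T,F(T)]$, keep this $s$, and otherwise let $s=T$. Follow $e$ for $s$ stages and record the score $Y_s$.

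The $k$th *audit* makes $k$ probes of each pair $(i,e)$ with $1\le i\le k$. Let $Z_{i,e}$ be the mean score of that pair. The audit selects an expert maximizing $\hat\mu_e=\min_{i\le k}Z_{i,e}$.

A probe started at time $n$ ends by time $n+F(F(n))$. So $X$ computes times $0=n_0<n_1<\cdots$ such that the $k$th audit, if started at $n_{k-1}$, ends by $n_k$, and such that

$$n_k\ge kn_{k-1}+F(n_{k-1}).$$

At time $n_{k-1}$, Alice starts the $k$th audit with probability $1/k$, independently of the past. Outside audits she follows the most recently selected expert.

Fix a computable, open-ended $\phi$ and $\eta>0$. Choose rationals with

$$\mu_e-\eta<\theta_e^-<\mu_e<\theta_e^+<\mu_e+\eta.$$

Let $\psi(n)$ be the least $T$ such that $m_\phi(e,h,s)\ge\theta_e^-$ for all $e$, all $|h|\le n$ and all $s\ge T$. It is finite because $\phi$ is open-ended. It is $\emptyset'$-computable because a violation can be found by a finite search. Hence $F$ dominates $\psi$, and for all sufficiently long $h$,

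$$m_\phi(e,h,s)\ge\mu_e-\eta\qquad\text{whenever }s\ge F(|h|).\tag{8}$$

Next, some program $i^*$ takes any $(e,h,T)$ and finds an $s\ge T$ with $m_\phi(e,h,s)<\theta_e^+$. Its running time and output, maximized over $e$ and $|h|\le T$, are computable functions of $T$. Both are therefore at most $F(T)$ for large $T$.

Consequently, for large $k$, every probe of $e$ in the $k$th audit has conditional expected score at least $\mu_e-\eta$. The probes of $(i^*,e)$ have conditional expected score at most $\mu_e+\eta$. By the Azuma–Hoeffding inequality and a union bound, all estimates satisfy $|\hat\mu_e-\mu_e|\le2\eta$, except with probability at most $2Kk\exp(-k\eta^2/2)$. This holds whatever happened before the audit.

Since $\sum_k1/k=\infty$, the index of the latest audit tends to infinity. The decisions to skip later audits are independent of its outcome. So the expert selected as of time $n_k$ has value at least $\mu^*-4\eta$ with probability tending to one.

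Finally, let $n_{k+1}<t\le n_{k+2}$. With probability at least $1-2/k$, independently of play up to $n_k$, Alice skips audits $k+1$ and $k+2$. She then follows a single expert from $n_k$ to $t$. We have $t-n_k\ge F(n_k)$ and $n_k/t\le1/k$. By (8), her expected average over the first $t$ stages is at least $\mu^*-5\eta-o(1)$. The learner does not depend on $\eta$, so $V(\pi,\phi)\ge\mu^*$. $\square$

## 6. Discussion

**Mixed Algorithms.** Loftin and Oliehoek distinguish *passive* learners, which almost surely stop changing action, from *active* learners, which almost surely never stop. Without a dominant oracle, neither kind is optimal in $G_K$.

An active learner has every $x_i^K=0$ in (7), so her worst-case regret is $1$. For a passive learner, consider the partner who always refuses. Some action is her final one with probability at most $1/K$. If Bob begins copying just that action at a sufficiently late stage, her regret is nearly $1-1/K$. A learner approaching $\rho_K$ must therefore be neither passive nor active.

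**Limitations.** Our guarantees are asymptotic. The learner of Theorem 4.4 is cheap in each stage, but it may take extremely long to settle, and we give no rate. We do not know whether $\varepsilon$ can be removed from that theorem. For polynomial-time partners that are not steady, Proposition 4.9 shows that the minimax regret of computable learners is larger, but we have not determined its value.

## 7. Conclusion

We have determined what a bound on the partner's running time is worth when nothing is known about how quickly he forgives. Against steady, open-ended partners, it lets an efficient learner meet any target below the best expert's value, and the resulting regret of $(1-1/K)^K$ is optimal. The remaining loss is unaffected by the learner's computational power until she can outwait every limit-computable delay, at which point it vanishes. Better guarantees for implementable learners will need further assumptions about how the partner behaves.

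## A. Proof of Lemma 5.1

For $n<t\le\infty$, let $S_e(n,t)$ be the event that Alice selects $e$ in every stage after $n$ and up to $t$. Fix finite $n<t$. Let $\pi'$ act as $\pi$ for $t$ stages, and then follow forever the expert selected in stage $t$. Couple the two plays so that they agree until the selected experts differ.

Let $\bar Y_T$ and $\bar Y'_T$ be the average payoffs of the two plays over the first $T$ stages. They coincide on $S_e(n,\infty)$, so

$$\mathbb E\big[\bar Y_T1_{S_e(n,\infty)}\big]\ge\mathbb E\big[\bar Y'_T1_{S_e(n,t)}\big]-\Pr\{S_e(n,t)\setminus S_e(n,\infty)\}.$$

There are finitely many histories of length $t$, and $e$ has value $\mu_e$ from each of them. As $T\to\infty$, the first term on the right therefore has limit inferior at least $\mu_e\Pr\{S_e(n,t)\}$.

The events $S_e(n,\infty)$ are disjoint and payoffs are nonnegative. Summing over $e$ and letting $t\to\infty$ gives

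$$V(\pi,\phi)\ge\sum_e\mu_e\Pr\{S_e(n,\infty)\}.$$

Letting $n\to\infty$ proves the lemma. $\square$

## B. Proof of Lemma 5.2

Steadiness gives $\mathbb E|Y_{s_k}-m_\phi(e,h,s_k)|\le1/(4k^3)$. By Markov's inequality,

$$\Pr\{|Y_{s_k}-m_\phi(e,h,s_k)|>1/k\}\le\frac1{4k^2}.$$

These bounds sum to $\pi^2/24<1/2$, which proves (a).

By the Borel–Cantelli lemma, $Y_{s_k}-m_\phi(e,h,s_k)\to0$ almost surely. Both $Y_s$ and $m_\phi(e,h,s)$ are running averages of sequences in $[0,1]$. Applying (1) to each gives $\liminf_sY_s=\liminf_sm_\phi(e,h,s)=\mu_e$, which proves (b). $\square$

## C. Proof of Proposition 4.9

Suppose that, for some rational $\eta\in(0,1/6)$, the learner $\pi$ has regret at most $1/2-3\eta$ against all polynomial-time open-ended partners.

Let $P$ be a $\Pi^0_3$ set that is not $\Sigma^0_2$. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete (Soare, 1987). So there are uniformly computably enumerable sets $W_{x,i}$, for $i\ge1$, such that $x\in P$ exactly when all the $W_{x,i}$ are finite. By taking cumulative unions and adding an element, we may assume that they are nonempty and increase with $i$.

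For each $x$, list the pairs $(i,u)$ with $u\in W_{x,i}$, without repetition and at most one per step. List $(i,u)$ only at a step $k>i$. Let $\gamma_x(k)=i$ if a pair $(i,u)$ is listed in step $k$, and let $\gamma_x(k)=\infty$ otherwise.

Define a polynomial-time base strategy $\beta_x$ as follows. In each stage $i!$, Bob tosses a fresh coin, playing $0$ with probability $\eta$ and $1$ otherwise. In the other stages of block $k$, he repeats his action from stage $i!$ if $\gamma_x(k)=i<\infty$, and plays $1$ if $\gamma_x(k)=\infty$.

Let $S$ be the set of $x$ for which there are a finite schedule $f$ and an integer $N$ such that, against $\beta_x[f]$,

$$\Pr\{a_t=1\text{ for all }t\ge N\}>1/2.\tag{9}$$

This set is $\Sigma^0_2$. Indeed, (9) says that for some rational $y>1/2$ and every $T$, the computable probability of playing $1$ throughout $[N,T]$ is at least $y$.

We first show that $P\subseteq S$. Let $x\in P$, so that $\gamma_x(k)\to\infty$, and let $g$ be any polynomial-time schedule. Suppose Alice plays $1$ forever from some history against $\beta_x[g]$. Then all sufficiently late stages have expected payoff at least $1-\eta$, with equality throughout infinitely many blocks. So $\beta_x[g]$ is open-ended, with $\mu_1=1-\eta$ and all other values zero.

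Take $g$ and $N'$ from Lemma 5.4, applied to $\beta_x$ with $d\equiv\infty$ and $N=1$. Our supposition and the argument for (7) give

$$\tfrac12+2\eta\le V(\pi,\beta_x[g])\le\Pr\{L_\infty\le N'\text{ and the final action is }1\}+\eta.$$

By locality, (9) holds with $f=g|N'$ and $N=N'$. Hence $x\in S$.

Since $P$ is not $\Sigma^0_2$, there is some $x\in S\setminus P$. Fix it, along with $f$ and $N$ satisfying (9). All but finitely many of the sets $W_{x,i}$ are infinite. Imagine Bob's coins drawn in advance. Almost surely there is a first index $i$ such that $W_{x,i}$ is infinite and coin $i$ shows $0$. Conditioning on the coins up to this index partitions the probability space into countably many events, up to a null set. On at least one of them, (9) holds conditionally.

Fix these finitely many coin values, and the corresponding $i$, in Bob's program. Make two further changes.

1. In blocks with $\gamma_x(k)=i$, Bob refuses in every stage except $k!$, whatever the history. This changes nothing on histories of positive probability.
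2. After stage $N$, Bob plays $2$ whenever Alice's last action was $2$, overriding all other rules. This changes nothing on the event in (9).

The resulting partner is polynomial-time. It is open-ended, with $\mu_2=1$ and all other values zero, because infinitely many blocks have $\gamma_x(k)=i$.

With probability greater than $1/2$, Alice plays $1$ from stage $N$ onward. On that event, her average payoff at the ends of those blocks tends to zero. Her regret therefore exceeds $1/2$, a contradiction. $\square$
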